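# A Phase Transition in Empirical Scalar Quantizer Design in the Presence of Gaussian Source Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The design of an $N$-level scalar quantizer from $m$ noisy training samples is studied for squared error and additive Gaussian noise of known variance. Nothing is assumed about the source except a known bound $B$ on its peak signal-to-noise ratio. It is shown that for every $N\ge2$ there is a critical value $B_N$, of order $\log N$, at which the minimax excess distortion changes its polynomial order in $m$. For fixed $N$ and $B>B_N$, its exact order is $(\log m/\log\log m)^{1/4}/\sqrt m$. For $B<B_N$ it is $O(m^{-1/2-\delta})$ for some $\delta>0$. For $B\le c_0\log N$, where $c_0>0$ is universal, its exact order is $(\log m/\log\log m)^{3/2}/m$. One design rule attains all three bounds. The main step is to prove that in the last range every nonconstant source has a unique and nondegenerate optimal quantizer.**

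***Index Terms*—Empirical quantizer design, noisy sources, minimax lower bounds, convergence rates, uniqueness of optimal quantizers.**

## I. INTRODUCTION

The cost of designing a quantizer from clean training data is well understood. For bounded sources and any fixed number $N\ge2$ of levels, the minimax excess distortion after $m$ samples is of order $m^{-1/2}$ [2]–[4]. Rates of order $1/m$ are known under regularity conditions, such as positive definiteness of the Hessian of the distortion at the optimal codebooks [5]–[7]. These conditions, however, are assumptions about the unknown source.

The picture is less complete when both the training data and the quantizer input are noisy. The optimal system then quantizes the conditional mean of the clean source [8]. Linder, Lugosi, and Zeger [1, Theorem 2] obtained excess distortion $O(\sqrt{\log m/m}+\sqrt{a_m})$, where $a_m$ is the mean-squared error in estimating that conditional mean. They left the true rate open, and expected the problem to be harder than ordinary design. Write
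$$d_m=\frac{\log m}{\log\log m}.$$
For a bounded scalar source in Gaussian noise, the best possible $a_m$ is of order $d_m^2/m$, by results of Polyanskiy and Wu [9] and Chen and Wu [10]. The bound of [1] therefore gives $d_m/\sqrt m$, and can give no more.

Related problems have also been studied. Loustau [11] learns from noisy samples a quantizer that is later applied to the clean source. Liang [12] and Chen *et al.* [13] choose selection thresholds under Gaussian noise by optimizing a nearly unbiased estimate of the payoff. The design rule below borrows this idea, with a Hermite series estimate [14] in place of their kernel estimates.

This paper shows that, for scalar sources in Gaussian noise, the comparison with ordinary design depends on the signal-to-noise ratio. Above a critical ratio the noisy problem is harder, by exactly the factor $d_m^{1/4}$. Below it, the noisy problem is polynomially easier. The critical ratio grows like $\log N$. In fact, at any fixed ratio, the minimax rate is nearly $1/m$ once there are enough levels, with no regularity assumption on the source.

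The reason is a uniqueness theorem. The classical theorems of Fleischer [15] and Kieffer [16] assume a log-concave density. They do not apply here, since the density of the conditional mean need not even be unimodal. As in Lamberton and Pagès [17], we show that every stationary quantizer is a strict local minimum and conclude by a topological argument. The new ingredient is a positive test vector for the Hessian, built from the cube-root point density of high-resolution theory [18].

Section II defines the critical ratio $B_N$. In Section III, Theorem 1 proves uniqueness for $B\le c_0\log N$ and gives an example showing that $B_N\le(3/8+o(1))\log N$. In Section IV, Theorem 2 analyzes the design rule. In Section V, Theorem 3 gives lower bounds for all design rules, and Corollary 1 collects the rates.

## II. PRELIMINARIES

### A. Scalar Quantizers for Noisy Sources

Let the source $X$ have distribution $P$ on $[-A,A]$, and put $B=A^2>0$. The observation is $Y=X+\nu$, where $\nu$ is independent of $X$ and has the standard normal density $\varphi$. Other noise variances reduce to this case by scaling. An $N$-level quantizer is a measurable function $Q$ with at most $N$ values. Its distortion is $D_P(Q)=E(X-Q(Y))^2$, and $D_P^*$ is the least such distortion. We study
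$$J_m(N,B)=\inf_{Q_m}\sup_P\ E\,[D_P(Q_m)-D_P^*],$$
where $Q_m$ is designed from $m$ independent copies $Y_1,\dots,Y_m$ of $Y$. Throughout, $N\ge2$ and logarithms are natural.

Let $g$ be the density of $Y$ and let $M(y)=E[X\mid Y=y]$. Differentiation gives
$$g'/g=M-y,\qquad M'(y)=\operatorname{Var}(X\mid Y=y).\tag{1}$$

### B. Normalized Sources

To treat nearly constant sources uniformly, we normalize $M$. For nonconstant $X$, put
$$v=M'(0),\qquad W=(M-M(0))/v,\qquad r=W''/W'.$$
The derivatives of $M$ are conditional cumulants. The conditional central moment of order $i\ge2$ is at most $(2A)^{i-2}M'$ in absolute value. Hence
$$|M|\le A,\qquad |r|\le2A,\qquad |M^{(i)}|+|r^{(i)}|\le C_iA^{i+1},\tag{2}$$
with universal constants $C_i$.

Let $\mathcal K_A$ be the closure of the set of pairs $\theta=(g,W)$ under locally uniform convergence of all derivatives. By (2) it is compact. Its members satisfy (2), with $M$ standing for $y+g'/g$. In particular, $e^{-2A|y|}\le W'(y)\le e^{2A|y|}$, and the densities $g$ have uniformly Gaussian tails.

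These pairs are also real analytic. Indeed, for $|u|\le1/A$ we have $|E[e^{iuX}\mid Y=y]|\ge1/2$. Writing the variance in terms of two independent copies then gives $|M'(y+iu)|\le4M'(y)$. Thus $g$ and $W$ extend to a fixed strip with locally uniform bounds, and Montel's theorem applies.

Given $\theta$, expectations refer to $Y\sim g$, and $W$ abbreviates $W(Y)$. For thresholds $t_1<\dots<t_{N-1}$, put $t_0=-\infty$, $t_N=\infty$, and
$$I_j=(t_{j-1},t_j],\quad p_j=\int_{I_j}g,\quad w_j=E[W\mid I_j],\quad F_\theta(t)=\sum_{j=1}^N\int_{I_j}(W-w_j)^2g.$$
Let $F_\theta^*$ be the minimum of $F_\theta$. We often omit $\theta$.

The function $F$ extends continuously, jointly in $(\theta,t)$, to coinciding or infinite thresholds. Such thresholds are never optimal, because splitting a cell strictly lowers $F$. Hence the set of minimizers is upper semicontinuous in $\theta$. Moreover, for some $R=R(N,B)$, all minimizers lie in the interior of
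$$\mathcal T=\{t:\ |t_j|\le R,\ \ t_{j+1}-t_j\ge1/R\}.$$

For a source $P$ we have $D_P(Q)=E(X-M(Y))^2+E(M(Y)-Q(Y))^2$. Since $M$ is increasing, optimal cells are intervals. The quantizer with thresholds $t$ and levels $z$ therefore satisfies
$$D_P(z,t)-D_P^*=v^2\,(F(t)-F^*)+\sum_jp_j\,(z_j-z_j(t))^2,\tag{3}$$
where $z_j(t)=M(0)+vw_j$. For a constant source this holds with $v=0$.

Finally,
$$\partial_jF=g(t_j)\,(w_{j+1}-w_j)\,(2W(t_j)-w_j-w_{j+1}).\tag{4}$$
The Hessian $H$ of $F$ is tridiagonal, with
$$H_{j,j+1}=-2g(t_j)\,(w_{j+1}-W(t_j))\,\partial_{j+1}w_{j+1}<0.\tag{5}$$
Call $\theta$ *regular* if $F_\theta$ has a unique minimizer and $H$ is positive definite there. Regularity is an open property. If every member of $\mathcal K_A$ is regular, compactness gives, uniformly in $\theta$,
$$|t-t^*|\le C\,(F(t)-F^*)^{1/2},\qquad t\in\mathcal T,\tag{6}$$
where $t^*$ is the minimizer.

### C. The Critical Signal-to-Noise Ratio

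The sets $\mathcal K_A$ increase with $A$. Define
$$B_N=\inf\{A^2:\ F_\theta\text{ has more than one minimizer for some }\theta\in\mathcal K_A\}.$$
Call a source *rich* if it dominates a positive multiple of Lebesgue measure on $[-A,A]$. The following lemma is proved in the Appendix. By part (b), $B_N$ is also the infimum of the peak powers at which some nonconstant source has two optimal quantizers.

*Lemma 1:* Fix $N$ and $A$. There are constants $C$, $n_0$, and $\alpha\in(0,1/2]$ with the following properties.

(a) Every $\theta\in\mathcal K_A$ has finitely many minimizers. For each $\epsilon>0$, the set $\mathcal O_\theta(\epsilon)=\{t\in\mathcal T:F_\theta(t)\le F_\theta^*+\epsilon\}$ is covered by $n_0$ balls of radius $C\epsilon^\alpha$.

(b) If some $\theta\in\mathcal K_A$ has more than one minimizer, then so does some rich source.

(c) Otherwise, $\mathcal O_\theta(\epsilon)$ has diameter at most $C\epsilon^\alpha$ for all $\theta\in\mathcal K_A$ and $\epsilon>0$.

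## III. UNIQUENESS OF OPTIMAL QUANTIZERS FOR NOISY SOURCES

*Theorem 1:* There is a universal $c_0>0$ such that every $\theta\in\mathcal K_A$ is regular whenever $A^2\le c_0\log N$. In particular, $B_N\ge c_0\log N$. Conversely, $B_N$ is finite for every $N\ge2$, and
$$B_N\le(3/8+o(1))\log N\qquad\text{as }N\to\infty.$$

*Proof:* Put $K=1+A$ and $T=\Lambda K$, where $\Lambda$ is a large universal constant. In this proof $c$ and $C$ denote positive universal constants that do not depend on $\Lambda$. In Steps 1–4 we assume $N\ge e^{C'T^2}$ with $C'$ large.

*Step 1: The cells of a stationary quantizer.* For an interval $I$ with a finite endpoint $s$, let
$$\mu(I,s)=E\big[\,|W-W(s)|\ \big|\ I\,\big]\big/W'(s).$$
This quantity increases when $I$ is extended away from $s$. For $s\ge T$ we claim that
$$\mu((s,\infty),s)\le\frac2s,\qquad \mu((s-10/s,s),s)\ge\frac5{2s}.\tag{7}$$
By (1), $\Pr(Y>s+u\mid Y>s)\le e^{-(s-A)u}$, while $W'(s+u)\le e^{2Au}W'(s)$. The first quantity is thus at most $1/(s-3A)$. On the second interval, $g$ decreases and $W'\ge W'(s)/2$. This proves (7). The reflected statements hold for $s\le-T$.

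Let $t$ be any stationary point of $F$, and let $h_j$ be the length of $I_j$. By (4), $\mu(I_j,t_j)$ and $\mu(I_{j+1},t_j)$ have a common value $\mu_j$. Hence (7) gives, for $j<N$,
$$h_j\le10/t_j\qquad\text{if }t_j\ge T.\tag{8}$$
On such a cell $g'/g\le-t_j/2$. Comparison with a truncated exponential density gives $E[Y-t_{j-1}\mid I_j]\le(1-ct_jh_j)h_j/2$. Therefore
$$\frac{\mu_j}{\mu_{j-1}}\ge e^{-4Ah_j}\,\frac{1+ct_jh_j}{1-ct_jh_j}\ge1+h_j.$$
Since $\mu_j\le2h_j$, we obtain $1/\mu_{j-1}\ge1/\mu_j+1/2$.

It follows that some threshold $t_i\in[-T,T]$ has $\mu_i\le CT/N$. If a third of the thresholds lie in one tail, iterate the last inequality inward. Otherwise a third of them lie in $(-T,T)$, and we take an endpoint of the shortest cell between them.

Now let $I$ have length $h\le1/T$ and an endpoint in $[-T,T]$. By (1) and (2), $\mu(I,s)=(h/2)e^{O(Th)}$ at both of its endpoints. Consequently, if $|t_j|\le T$ and $\mu_j\le c/T$, both adjacent cells have length at most $C\mu_j$, and
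$$\mu_{j\pm1}\le\mu_j\,e^{CT|t_{j\pm1}-t_j|}.$$
Induction from $t_i$ in both directions shows that
$$\text{every cell meeting }[-T,T]\text{ has length at most }e^{CT^2}/N.\tag{9}$$

*Step 2: A test function.* Let $\lambda=(gW'^2)^{1/3}$. By (2), $|(\log\lambda)'+y/3|\le2K$, and $|(\log\lambda)^{(i)}|\le CK^i$ for $i=2,3$. Put $S(y)=\sinh Ky-S_0$, where $S_0$ is chosen so that $\int S\lambda=0$. Then $|S_0|\le e^{CK^2}$. Define
$$\xi(y)=\frac1{\lambda(y)}\int_y^\infty S\lambda,\qquad \rho=\xi'+r\xi,\qquad \chi=\xi'+\frac{g'}g\,\xi.$$
Since $S$ is increasing, $\xi>0$. Also $2\rho+\chi=3(\lambda\xi)'/\lambda=-3S$, so
$$2\rho'+\chi'=-3K\cosh Ky.\tag{10}$$

For $|y|\le T+1$ we have $\xi\le e^{CT^2}$. Differentiating $\xi'=-S-(\log\lambda)'\xi$ gives
$$|\rho'|+|\rho''|+|\chi'|+|\chi''|\le e^{CT^2},\qquad |y|\le T+1.\tag{11}$$

For $y\ge T$, write $\xi(y)=\int_0^\infty S(y+u)e^{L(y,u)}du$, where $L=\log\lambda(y+u)-\log\lambda(y)$. Here $L\le-(y/3-2K)u$, and $|\partial_y^iL|\le CK^{i+1}u$ for $i=1,2$. For large $\Lambda$ we also have $|S_0|\le e^{KT}$. Differentiation under the integral gives, for $i=0,1,2$,
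$$|\xi^{(i)}(y)|\le CK^ie^{Ky}\int_0^\infty(1+Ku)^2e^{-(y/3-3K)u}\,du\le CK^ie^{Ky}/y.$$
The left tail is treated in the same way. With (10), and for large $\Lambda$, this yields
$$|\rho'|\le\frac C\Lambda K\cosh Ky,\qquad \chi'\le-K\cosh Ky,\qquad |y|\ge T.\tag{12}$$

*Step 3: The Hessian.* Move each threshold of a stationary point with velocity $\xi_j=\xi(t_j)$. The centroids then move with velocity
$$\dot w_j=\frac1{p_j}\Big[g\xi\,(W-w_j)\Big]_{t_{j-1}}^{t_j}=E[\xi W'\mid I_j]+\operatorname{Cov}(W,\chi\mid I_j).$$
Since $(\xi W')'=\rho W'$ and $w_j+w_{j+1}=2W(t_j)$, we get
$$\dot w_j+\dot w_{j+1}-2\xi_jW'(t_j)=\mathcal E(I_j,t_j)+\mathcal E(I_{j+1},t_j),\tag{13}$$
where
$$\mathcal E(I,s)=E\left[\int_s^Y(\rho(u)-\rho(s))W'(u)\,du\ \Big|\ I\right]+\operatorname{Cov}(W,\chi\mid I).$$
We show that $\mathcal E(I,s)<0$ for every cell $I$ and each finite endpoint $s$.

If $I$ meets $[-T,T]$ and has length $h$, Taylor expansion and (11) give
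$$\mathcal E(I,s)=W'(s)h^2\left(\frac{\rho'(s)}6+\frac{\chi'(s)}{12}+O(e^{CT^2}h)\right).$$
This is negative by (9) and (10).

Next let $I\subset[T,\infty)$; the left tail is symmetric. Let $h$ be the length of $I$ if $I$ is bounded, and let $h=1/s$ otherwise. Put $\Theta=K\cosh(Ks)W'(s)h^2$.

On a bounded cell, (8) shows that $g$, $W'$, and $\cosh Ky$ vary by at most a universal factor. By (12), the first term of $\mathcal E$ is then at most $C\Theta/\Lambda$. The same bound holds on the unbounded cell. There the inner integral at $Y=s+u$ is at most $(C\Theta/\Lambda)(u/h)^2e^{3Ku}$, and $Y-s$ is stochastically dominated by an exponential variable of rate $s-A$.

For the second term, use independent copies $Y,Y'$ conditioned on $I$:
$$\operatorname{Cov}(W,\chi\mid I)=\tfrac12E\big[(W(Y)-W(Y'))(\chi(Y)-\chi(Y'))\big].$$
The integrand is nonpositive by (12). Restrict both copies to the part of $I$ within distance $h$ of $s$, where the conditional density is at least $c/h$. This bounds the covariance by $-c\Theta$. Thus $\mathcal E<0$ once $\Lambda$ is large, and we now fix $\Lambda$.

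By (4) and (13), every coordinate of $H\xi$ is positive. By (5), the matrix $(\xi_iH_{ij}\xi_j)$ is then strictly diagonally dominant with positive diagonal. Hence $H$ is positive definite at every stationary point.

*Step 4: Uniqueness.* On weakly ordered threshold vectors, define the Lloyd map
$$\mathcal L_j(t)=W^{-1}\big((w_j+w_{j+1})/2\big),$$
taking $w_j=W(t_j)$ if $I_j$ is empty. This map is continuous and order preserving. Let $u_j=U+j$ and $l_j=-U-N+j$, with $U$ large. By (7), $\mathcal L(u)<u$ and $\mathcal L(l)>l$ in every coordinate. So $\mathcal L$ maps the compact convex set of weakly ordered $t$ with $l\le t\le u$ into itself.

No fixed point lies on the boundary of this set. The faces $t_j=u_j$ and $t_j=l_j$ are excluded by the strict inequalities. An empty cell at a fixed point forces the next cell to be empty, and eventually $I_N$, which is impossible. Hence $\mathrm{id}-\mathcal L$ has Brouwer degree one.

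The fixed points are the stationary points of $F$. At each of them, the Jacobian of $\mathrm{id}-\mathcal L$ is $H$ with its rows multiplied by positive numbers, so the index is $+1$. Since $U$ is arbitrary, there is exactly one stationary point.

*Step 5: Small $N$.* We have proved regularity when $\log N\ge C_*(1+A)^2$, for a universal $C_*$. This covers $A^2\le(\log N)/(4C_*)$ for all $N\ge e^{4C_*}$.

As $A\downarrow0$, the sets $\mathcal K_A$ shrink to the single pair $(\varphi,y)$. For this pair and any $N$, take $\xi\equiv1$ in (13). Then $\rho=0$ and $\chi=-y$, so $\mathcal E<0$, and Step 4 shows that the pair is regular. Since regularity is open, the finitely many remaining values of $N$ are covered by decreasing $c_0$.

*Step 6: An example of nonuniqueness.* Let $A$ be large. As $\epsilon\to0$, the sources $(1-\epsilon)\delta_0+\frac\epsilon2(\delta_A+\delta_{-A})$ converge in $\mathcal K_A$ to the pair $(\varphi,\sinh(Ay)/A)$. Giving the outer atoms weights proportional to $e^{\mp Ab}$, and then translating $y$ and renormalizing $W$, we obtain the pairs
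$$g(y)=\varphi(y+b),\qquad W(y)=2\sinh Ay,\qquad 0\le b\le b_0:=2A-\sqrt A.$$
Suppose each has a unique minimizer. Its last threshold $\tau(b)$ is then continuous in $b$, and $\tau(0)\ge0$ by symmetry. We show that $\tau$ cannot vanish, although $\tau(b_0)<0$. Define
$$\Gamma(s)=\frac{\big(E(W-W(s))_+\big)^2}{\Pr(Y>s)}.$$
Assigning the last cell to $w_{N-1}$ frees one level, at a cost of $p_N(w_N-w_{N-1})^2=4\Gamma(\tau)$. Using this level for $\{Y>s\}$, where $s>\tau$, gains at least $\Gamma(s)$. Optimality therefore requires $\Gamma(s)\le4\Gamma(\tau)$.

Let $\bar\Phi$ be the normal tail function. Then
$$\Gamma(0)\le e^{A^2-2Ab}\,\frac{\bar\Phi(b-A)^2}{\bar\Phi(b)}\le CA\exp\{A^2-2Ab+b^2/2-(b-A)_+^2\}.$$
For $s=2A-b$, integrating $W'(u)\Pr(Y>u)$ over $[s,s+1/A]$ gives
$$\Gamma(s)\ge ce^{2As}\,\bar\Phi(2A)\ge(c/A)\,e^{2A^2-2Ab}.$$
Thus $\Gamma(s)/\Gamma(0)\ge cA^{-2}e^{A/2}>4$ throughout $[0,b_0]$. So $\tau$ never vanishes, and $\tau(b_0)>0$.

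Now take $b=b_0$. Since $\tau>0$, freeing the last level costs at most $4E[W^2;Y>0]\le4e^{2A^2-2Ab}$. Consider the interval of length $1/A$ ending at $-b-2A$. On it, $g\ge ce^{-2A^2}$, and $W'$ is within universal factors of $Ae^{A(b+2A)}$. Split it into $N$ equal parts. The image under $W$ of one open part contains none of the remaining $N-1$ levels. Placing the freed level at the center of that image gains at least
$$c\left(\frac{e^{A(b+2A)}}N\right)^2\frac{e^{-2A^2}}{AN}=\frac{c\,e^{2A^2+2Ab}}{AN^3}.$$
This contradicts optimality if $\exp(8A^2-4A^{3/2})>CAN^3$. Hence $B_N\le A^2$ for every sufficiently large $A$ satisfying this inequality, which proves the remaining assertions. ∎

## IV. EMPIRICAL DESIGN FROM NOISY SAMPLES

From now on, constants may depend on $N$ and $B$, and $m$ is large. Let $\psi_0,\psi_1,\dots$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. With $n=\lceil2d_m\rceil$, estimate $g$ by
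$$\hat g(y)=\sum_{j=0}^n\left(\frac1m\sum_{l=1}^m\psi_j(Y_l)\right)\psi_j(y).$$

Apart from the constant $EX^2$, the distortion of an interval quantizer depends on the source only through
$$G_0(s)=\Pr(Y\le s),\qquad G_1(s)=E[X;Y\le s]=E[Y;Y\le s]+g(s),$$
where the last equality follows from (1). Estimate these functions by
$$\hat G_0(s)=\frac1m\sum_l1_{\{Y_l\le0\}}+\int_0^s\hat g,\qquad \hat G_1(s)=\frac1m\sum_lY_l1_{\{Y_l\le0\}}+\int_0^sy\hat g(y)\,dy+\hat g(s).$$
At $-\infty$ set both estimates to zero. At $+\infty$ set them to $1$ and the sample mean, respectively. Let $Q_m^*$ have levels and thresholds $(\hat z,\hat t)\in[-A,A]^N\times\mathcal T$ minimizing
$$\sum_{j=1}^N\Big(z_j^2\,[\hat G_0(t_j)-\hat G_0(t_{j-1})]-2z_j\,[\hat G_1(t_j)-\hat G_1(t_{j-1})]\Big).\tag{14}$$

*Theorem 2:* Fix $N\ge2$ and $B>0$, and let $\Delta=D_P(Q_m^*)-D_P^*$. The following bounds hold uniformly over sources with $X^2\le B$.

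(a) $E\Delta\le Cd_m^{1/4}/\sqrt m$.

(b) If $B<B_N$, then $E\Delta\le Cm^{-1/2-\delta}$ for some $\delta=\delta(N,B)>0$.

(c) If $B\le c_0\log N$, then $E\Delta\le Cd_m^{3/2}/m$.

*Proof:* We first bound the estimation errors. If $f$ lies in the span of $\psi_0,\dots,\psi_n$, then $f'$ lies in the span of $\psi_0,\dots,\psi_{n+1}$, and $\|f'\|^2\le(2n+1)\|f\|^2$. Together with $f(s)^2\le\|f\|\|f'\|$, this gives
$$\sum_{j\le n}\psi_j^{(i)}(s)^2\le Cn^{i+1/2},\qquad i=0,1,2.$$
Since $g\le1$, the variance of $\hat g^{(i)}(s)$ is at most $Cn^{i+1/2}/m$. The expansion
$$\varphi(y-x)=(4\pi)^{-1/4}e^{-x^2/4}\sum_j\frac{(x/\sqrt2)^j}{\sqrt{j!}}\,\psi_j(y)$$
shows that the bias is at most $C^n/\sqrt{n!}=m^{-1+o(1)}$. Hence $U=(U_0,U_1)=(\hat G_0-G_0,\hat G_1-G_1)$ satisfies $E|U(\infty)|^2\le C/m$ and
$$E|U^{(i)}(s)|^2\le Cd_m^{i+1/2}/m,\qquad |s|\le R,\quad i=0,1,2.\tag{15}$$

Fix optimal thresholds $t^*$, chosen arbitrarily in $\mathcal T$ if $v=0$. Define
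$$\Xi=|U(\infty)|+\sup_{|s|\le R}|U(s)|,\qquad \Xi^*=|U(\infty)|+\max_{j<N}|U(t_j^*)|,$$
$$V=\Xi^*+\max_{j<N}\ \sup_{|s|\le R}\frac{|U(s)-U(t_j^*)|}{|s-t_j^*|}.$$
We claim that
$$E\Xi^2+EV^2\le Cd_m^{3/2}/m.\tag{16}$$
For $\Xi$, integrate $U'$ and use (15). For $V$, put $\sigma^2=d_m^{3/2}/m$, $\eta=d_m^{-1/2}$, and $q(u)=(U(t_j^*+u)-U(t_j^*))/u$. On $0<u\le\eta$,
$$|q(u)|\le|U'(t_j^*)|+\int_0^\eta|U''(t_j^*+x)|\,dx,$$
and the right side has second moment at most $C\sigma^2$. For $u\ge\eta$, (15) gives $E|q|^2\le C\sigma^2\eta^2/u^2$ and $E|q'|^2\le C\sigma^2/u^2$. Therefore
$$E\sup_{u\ge\eta}|q|^2\le E|q(\eta)|^2+2\int E|q||q'|\,du\le C\sigma^2+C\sigma^2\int_\eta^\infty\frac\eta{u^2}\,du\le C\sigma^2.$$
Negative $u$ are treated alike, which proves (16).

Next we relate $\Delta$ to these errors. Summation by parts shows that (14) differs from $D_P(z,t)-EX^2$ by
$$Z(z,t)=\sum_{j<N}(z_j-z_{j+1})\big[(z_j+z_{j+1})U_0(t_j)-2U_1(t_j)\big]-2z_NU_1(\infty).$$
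Thus $\Delta\le Z(z(t^*),t^*)-Z(\hat z,\hat t)\le C\Xi$. On $\mathcal T$ we have $p_j\ge c$, $|z_{j+1}(t)-z_j(t)|\le Cv$, and $|z(t)-z(t')|\le Cv|t-t'|$.

Pass from $(\hat z,\hat t)$ to $(z(\hat t),\hat t)$, then to $(z(\hat t),t^*)$, and then to $(z(t^*),t^*)$. By (3), the first move changes $Z$ by at most $C\Xi\sqrt\Delta\le\Delta/2+C\Xi^2$. Bounding the other two moves directly gives
$$\Delta\le C\Xi^2+Cv\Big(\max_{j<N}|U(\hat t_j)-U(t_j^*)|+|\hat t-t^*|\,\Xi^*\Big).\tag{17}$$
This settles the case $v=0$.

For (b), Lemma 1(c), (3), and $v\le B$ give $v|\hat t-t^*|\le Cv^{1-2\alpha}\Delta^\alpha\le C\Delta^\alpha$. By (17), $\Delta\le C\Xi^2+CV\Delta^\alpha$, and so $\Delta\le C\Xi^2+CV^{1/(1-\alpha)}$. Now (16) and Jensen's inequality yield
$$E\Delta\le C\,(d_m^{3/2}/m)^{1/(2-2\alpha)}.$$
This proves (b). Under the assumption of (c), Theorem 1 and (6) allow $\alpha=1/2$, which proves (c).

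For (a), suppose first that $v\le m^{-1/16}$. Then (16) and (17) give $E\Delta=o(m^{-1/2})$. Suppose next that $v>m^{-1/16}$. The event $\Xi>m^{-1/4}$ contributes at most $Cm^{1/4}E\Xi^2=o(m^{-1/2})$ to $E\Delta$. Outside this event, $\Delta\le C\Xi$ and (3) give $F(\hat t)-F^*\le Cm^{-1/8}$. By Lemma 1(a), each $\hat t_j$ is then within $Cm^{-\alpha/8}$ of a nonrandom set $\mathcal S\subset[-R,R]$ of at most $Nn_0$ points. Hence
$$\max_{j<N}|U(\hat t_j)|\le\max_{s\in\mathcal S}|U(s)|+Cm^{-\alpha/8}\sup_{|s|\le R}|U'(s)|.$$
By (15), the first term has expectation at most $Cd_m^{1/4}/\sqrt m$. Integrating $U''$ shows that the second has expectation $o(m^{-1/2})$. Substitution in (17) proves (a). ∎

## V. LOWER BOUNDS FOR ARBITRARY DESIGN RULES

*Theorem 3:* For every fixed $N\ge2$ and $B>0$, and all large $m$,
$$J_m(N,B)\ge c\,d_m^{3/2}/m.$$
If $B>B_N$, then also $J_m(N,B)\ge c\,d_m^{1/4}/\sqrt m$.

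Before giving the proof, we record what Theorems 2 and 3 imply together.

*Corollary 1:* Fix $N\ge2$ and $B>0$, and let $m\to\infty$. Then
$$J_m(N,B)=\begin{cases}\Theta\big(d_m^{1/4}/\sqrt m\big),&B>B_N,\\ O(m^{-1/2-\delta})\ \text{ for some }\delta>0,&B<B_N,\\ \Theta\big(d_m^{3/2}/m\big),&B\le c_0\log N.\end{cases}$$

*Proof of Theorem 3:* We use the two-point method, with the usual correspondence between source moments and Hermite coefficients (see, e.g., [19]). Fix a rich source $P$, on which constants may now depend.

*Constructing the alternatives.* Put $k=\lfloor d_m/2\rfloor$. Let $p$ be a polynomial of degree at most $k$ with $\int p^2\varphi=O(1)$. Write $p=\sum_{j\le k}a_j\mathrm{He}_j/\sqrt{j!}$, where the $\mathrm{He}_j$ are the monic Hermite polynomials for $\varphi$.

Let $h$ be the polynomial of degree at most $2k$ on $[-A,A]$ whose $j$th moment is $a_j\sqrt{j!}$ for $1\le j\le k$, and zero for $j=0$ and $k<j\le2k$. The orthonormal Legendre polynomials of degree at most $2k$ on this interval have coefficients and suprema at most $C^k$. Expanding $h$ in them gives
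$$\sup|h|\le C^k\sqrt{k!}\le m^{1/4+o(1)}.$$
Thus $P_\pm=P\pm\epsilon h(x)\,dx$, with $\epsilon=c_1/\sqrt m$, are probability distributions on $[-A,A]$ for large $m$.

The corresponding observation densities are $g\pm\epsilon f$, where $f=h*\varphi$. From $\varphi(y-x)=\varphi(y)\sum_jx^j\mathrm{He}_j(y)/j!$ we get
$$f/\varphi=p-a_0+\sum_{j>2k}b_j\,\mathrm{He}_j/\sqrt{j!},\qquad \sum_{j>2k}j|b_j|\le C^k\sqrt{k!/(2k)!}\to0.$$
Recall that $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and, by Cramér's inequality, $|\mathrm{He}_j(y)|\le C\sqrt{j!}\,e^{y^2/4}$. On bounded sets, therefore, $f/\varphi-p$ and its derivative are $O(1)$, while $p'$ and $p''$ are $O(k^{3/2})$.

Also $\int f^2/\varphi=O(1)$, and richness gives $g\ge c\varphi$. So both alternatives have $\chi^2$ divergence at most $Cc_1^2/m$ from $g$. For small $c_1$, the two distributions of the training set are within total variation distance $1/2$.

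For a quantizer $Q$, put $\ell(Q)=\int\big(Q^2f-2Q(yf+f')\big)dy$. Then
$$D_{P_\pm}(Q)=D_P(Q)\pm\epsilon\Big(\ell(Q)+\int x^2h\Big).$$
The two distortions of any quantizer sum to at least $2D_P^*$. On the other hand, for any $N$-level quantizers $Q$ and $Q'$,
$$D_{P_+}^*+D_{P_-}^*\le D_P(Q)+D_P(Q')-\epsilon|\ell(Q)-\ell(Q')|.$$
Integrating the sum of the two excess distortions against the minimum of the two training densities gives
$$J_m\ge\tfrac14\Big(\epsilon|\ell(Q)-\ell(Q')|-\big[D_P(Q)+D_P(Q')-2D_P^*\big]\Big).\tag{18}$$

*Localized polynomials.* Let $n$ be the largest odd integer not exceeding $k/2$, and let $\mathrm{Ch}_n$ be the Chebyshev polynomial. Define
$$\sigma(x)=\pm\mathrm{Ch}_n\Big(\frac x{4\sqrt n}\Big),\qquad \kappa(x)=\frac{4\sigma(x)}{\sqrt n\,x},$$
with the sign chosen so that $\kappa(0)=1$. We have $|\mathrm{Ch}_n(u)|\le\min(1,n|u|)$ for $|u|\le1$, and $|\mathrm{Ch}_n(u)|\le(2|u|)^n\le e^{nu^2}$ otherwise. Hence
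$$\sigma(x)^2\le e^{x^2/8},\qquad \kappa(x)^2\le16e^{x^2/8}\min\{1,1/(nx^2)\}.$$
These bounds give $\int p^2\varphi=O(1)$ for both choices of $p$ below.

*The first bound.* Let $P$ be uniform, and let $s$ be the first threshold of an optimal quantizer. Take
$$p(y)=n^{1/4}\kappa(y-s)\,\sigma(y-s),$$
so that $p(s)=0$ and $p'(s)=n^{3/4}/4$. Obtain $Q$ and $Q'$ by moving this threshold to $s\pm\eta$, where $\eta=c_2\epsilon n^{3/4}$, keeping the levels fixed.

By optimality, the square bracket in (18) is at most $C\eta^2$. On $[s-\eta,s+\eta]$ we have $f=O(1)$ and $f'\ge cn^{3/4}$. The first two levels are distinct, so $|\ell(Q)-\ell(Q')|\ge c\eta n^{3/4}$. For small $c_2$, (18) gives $J_m\ge c\epsilon^2n^{3/2}$.

*The second bound.* If $B>B_N$, Lemma 1(b) provides a rich source with two optimal quantizers $Q$ and $Q'$. The square bracket in (18) vanishes. Let $s$ be a threshold of $Q$ that is not a threshold of $Q'$. Take
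$$p(y)=n^{1/4}\kappa(y-s)\prod_{s'}(y-s'),$$
where $s'$ runs over all other thresholds of the two quantizers. Since $\int(1+|y|)|f|=O(1)$, integration by parts gives
$$\ell(Q)=2\sum_{j<N}(z_{j+1}-z_j)f(t_j)+O(1),$$
and likewise for $Q'$. Now $|f(s)|\ge cn^{1/4}$, whereas $f(s')=O(1)$. Thus (18) gives $J_m\ge c\epsilon n^{1/4}$. ∎

## VI. CONCLUSION

For a bounded scalar source in Gaussian noise, the rate of empirical design is governed by whether the source class allows a tie between optimal quantizers. Ties first appear at a peak signal-to-noise ratio $B_N$ of order $\log N$. Above this value, the bound $d_m/\sqrt m$ obtainable from [1] improves to $d_m^{1/4}/\sqrt m$ and no further. For $B\le c_0\log N$, it improves to $d_m^{3/2}/m$ and no further.

All rates are for fixed $N$ and $B$, and the dependence of the constants on these parameters was not examined. The exact order for $c_0\log N<B\le B_N$ was not determined. It also remains open whether $B_N/\log N$ converges.

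## APPENDIX
## PROOF OF LEMMA 1

*(a)* Fix $\theta_0\in\mathcal K_A$ and a minimizer $t^0$. By (5), the map $t\mapsto(t_1,\partial_1F,\dots,\partial_{N-2}F)$ has a triangular Jacobian with nonzero diagonal. It is therefore a coordinate system near $t^0$, uniformly for $\theta$ near $\theta_0$. Let $\gamma_\theta(\tau)$ be the point with coordinates $(\tau,0,\dots,0)$, and put
$$\omega_\theta(\tau)=\partial_{N-1}F_\theta(\gamma_\theta(\tau)).$$
This function is analytic, its derivatives are continuous in $\theta$, and its zeros are the nearby stationary points.

If $\omega_{\theta_0}\not\equiv0$, then $t^0$ is an isolated minimizer. If $\omega_{\theta_0}\equiv0$, then $F$ is constant along $\gamma_{\theta_0}$, and this curve consists of minimizers. So the nonisolated minimizers form a compact set whose projection on the first coordinate is open. This set must be empty. Hence the minimizers are finitely many, and at each of them there is an $i\ge1$ with $|\omega_\theta^{(i)}|\ge c$ near $t_1^0$, for all $\theta$ near $\theta_0$.

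For such $\theta$ and small $\epsilon$, every $t\in\mathcal O_\theta(\epsilon)$ is near a minimizer of $F_{\theta_0}$. Since second derivatives are bounded, $|\nabla F_\theta(t)|\le C\sqrt\epsilon$. Therefore
$$|t-\gamma_\theta(t_1)|+|\omega_\theta(t_1)|\le C\sqrt\epsilon.$$
By Rolle's theorem, $\{|\omega_\theta|\le C\sqrt\epsilon\}$ is a union of at most $2i+1$ intervals. Taking an $i$th finite difference shows that each has length at most $C\epsilon^{1/(2i)}$. Compactness of $\mathcal K_A$ gives uniform constants. Values of $\epsilon$ bounded away from zero are covered by enlarging $C$.

*Tilting.* For $\theta=(g,W)$, let $\theta^\beta$ have the same $W$ and density proportional to $e^{\beta y}g(y)$. If $\theta$ comes from $P$, then translating $y$ by $\beta$ and renormalizing $W$ turns $\theta^\beta$ into the pair of the source proportional to $e^{\beta x}P(dx)$. By taking limits, every $\theta^\beta$ corresponds in this way to a member of $\mathcal K_A$, continuously in $(\theta,\beta)$. Rich sources are dense in $\mathcal K_A$, and they remain rich under tilting.

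*(b)* By (5), $F$ is submodular, a property familiar from algorithms for scalar quantization [20]. So the coordinatewise minimum and maximum of two minimizers are minimizers. We may thus take distinct minimizers $t\le t'$, whose centroids satisfy $w\le w'$. Let $e(y)$ and $\tilde e(y)$ be their squared errors, and put
$$\Psi(s)=\int_s^\infty(\tilde e-e)\,g.$$

We claim that $\Psi\le0$. The quantizer that follows $(t',w')$ to the left of $s$ and $(t,w)$ to the right has error $F^*-\Psi(s)$. If $t_j\le s\le t_j'$ for some $j$, it has at most $N$ levels, so $\Psi(s)\le0$. On each remaining interval $(t_{j-1}',t_j)$,
$$\Psi'=(w_j'-w_j)(2W-w_j-w_j')\,g$$
can change sign only from negative to positive. Since $\Psi(\pm\infty)=0$, the claim follows. The two codebooks differ, so $\Psi\not\equiv0$, and
$$\int y\,(\tilde e-e)\,g=\int\Psi<0.$$
Thus the derivative $a(t)=\partial_\beta F_{\theta^\beta}(t)|_{\beta=0}$ is not constant on the finite set of minimizers.

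Surround the minimizers by small balls with disjoint closures. The minimum of $F_{\theta^\beta}$ on the ball about $t$ is $F^*+\beta a(t)+o(\beta)$. So for some $\beta_0>0$, all minimizers with $|\beta|\le\beta_0$ lie in these balls, and no ball contains minimizers for both $\beta_0$ and $-\beta_0$. By upper semicontinuity, both properties persist when $\theta$ is replaced by a nearby rich source. If all tilts of that source had unique minimizers, these would form a continuous path from one ball to another inside their union. This is impossible, which proves (b).

*(c)* Fix $\theta_0$ with minimizer $t^0$. Since $\partial_\beta w_j=\operatorname{Cov}(W,Y\mid I_j)>0$, formula (4) shows that $b=\partial_\beta\nabla F_{\theta_0^\beta}(t^0)|_{\beta=0}$ has negative coordinates. We claim that
$$(t,\beta)\mapsto\big(t_1,\nabla F_{\theta^\beta}(t)\big)\tag{19}$$
has an invertible derivative at $(t^0,0)$ when $\theta=\theta_0$. For $N=2$ this is just $b\ne0$.

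For $N\ge3$, let $H_1$ be $H$ without its first row and column. The matrix $H$ is positive semidefinite, and by (5) a null vector of $H$ with first coordinate zero vanishes. Hence $H_1$ is positive definite. Its off-diagonal entries are nonpositive, so its inverse has nonnegative entries. Suppose that $H\zeta+b\beta=0$ with $\zeta_1=0$ and, without loss of generality, $\beta\ge0$. The rows after the first give $\zeta\ge0$. The first row, $H_{12}\zeta_2+b_1\beta=0$, then forces $\beta=0$ and hence $\zeta=0$. This proves the claim.

It follows that (19) is injective on a fixed neighborhood of $(t^0,0)$, for all $\theta$ near $\theta_0$. For small $|\beta|$, the unique minimizers of $F_{\theta^\beta}$ form a continuous path in this neighborhood. Their first coordinate is injective in $\beta$. For $\theta$ near $\theta_0$, it therefore covers a fixed neighborhood of $t_1^0$. By injectivity of (19), every stationary point of $F_\theta$ close to $t^0$ lies on this path, at $\beta=0$. It is thus the minimizer.

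For small $\epsilon$, each component of $\mathcal O_\theta(\epsilon)$ contains a stationary point close to $t^0$, namely a point where $F_\theta$ is least on that component. So $\mathcal O_\theta(\epsilon)$ is connected. By (a), its diameter is at most $2n_0C\epsilon^\alpha$. Compactness of $\mathcal K_A$ completes the proof. ∎

## REFERENCES

[1] T. Linder, G. Lugosi, and K. Zeger, "Empirical quantizer design in the presence of source noise or channel noise," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[2] P. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[3] A. Antos, "Improved minimax bounds on the test and training distortion of empirically designed vector quantizers," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[4] T. Linder, "Learning-theoretic methods in vector quantization," in *Principles of Nonparametric Learning*, L. Györfi, Ed. Springer, 2002.

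[5] D. Pollard, "A central limit theorem for $k$-means clustering," *Ann. Probab.*, vol. 10, 1982.

[6] A. Antos, L. Györfi, and A. György, "Individual convergence rates in empirical vector quantizer design," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[7] C. Levrard, "Fast rates for empirical vector quantization," *Electron. J. Statist.*, vol. 7, 2013.

[8] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inform. Theory*, vol. 16, 1970.

[9] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

[10] J. Chen and Y. Wu, "Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

[11] S. Loustau, "Anisotropic oracle inequalities in noisy quantization," arXiv:1305.0630, 2013.

[12] T. Liang, "On an empirical Bayes test for a normal mean," *Ann. Statist.*, vol. 28, 2000.

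[13] J. Chen, L. Lei, T. Sudijono, L. Sun, and T. Xie, "Compound selection decisions: An almost SURE approach," arXiv:2511.11862, 2025.

[14] S. C. Schwartz, "Estimation of probability density by an orthogonal series," *Ann. Math. Statist.*, vol. 38, 1967.

[15] P. E. Fleischer, "Sufficient conditions for achieving minimum distortion in a quantizer," *IEEE Int. Conv. Rec.*, 1964.

[16] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inform. Theory*, vol. 29, 1983.

[17] D. Lamberton and G. Pagès, "On the critical points of the 1-dimensional competitive learning vector quantization algorithm," in *Proc. ESANN*, 1996.

[18] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.

[19] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

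[20] X. Wu, "Optimal quantization by matrix searching," *J. Algorithms*, vol. 12, 1991.
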